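# SHARP BOUNDS FOR SUPREMA OF LINEAR GAUSSIAN MARTINGALE TRANSFORMS WITH STOCHASTIC NORMALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the supremum of a stochastically normalized process can be when the process is a martingale transform of Gaussian noise, is linear in its index, and has quadratic variation dominated by a fixed squared Euclidean norm. For every compact index set, the worst case over such martingales of any length is given by a weighted Wills functional with leading constant one. The relative error vanishes as the rescaled worst case grows, uniformly in the set and the dimension. Up to numerical constants, the worst case is also described by a local Gaussian width, a number of dyadic scales, and the number of lines through the origin needed to approximate the set. The lower bounds come from a needle decomposition of the Gaussian measure.

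**Keywords** self-normalized martingales · supremum of a random process · lower bounds · Wills functional · needle decomposition

## 1 Introduction

We start from a theorem of Aubert and Lehéricy [1, Theorem 5], recalled here in the sub-Gaussian case. Let $(Y_t)_{t\in S}$ be indexed by a countable subset of a space of dimension $D$, and let $R_2$ be a random pseudo-distance such that

$$\mathbb E\exp\Big(\lambda(Y_t-Y_s)-\frac{\lambda^2R_2(s,t)^2}{2}\Big)\leqslant 1\qquad(s,t\in S,\ \lambda\geqslant0).$$

Suppose that $R_2(s,t)\leqslant N_2(s-t)\leqslant v$ for a deterministic seminorm $N_2$. Then, for $t_0\in S$, $0<\sigma\leqslant v$ and $x\geqslant 0$,

$$\mathbb P\left(\sup_{t\in S}\frac{Y_t-Y_{t_0}}{R_2(t,t_0)^2+\sigma^2}\geqslant\frac{80}{\sigma}\sqrt{x+D\log\Big(\frac v\sigma\vee e\Big)}\right)\leqslant 2\Big(1+\log\frac v\sigma\Big)e^{-x}.\tag{1}$$

When $R_2$ is itself given by a deterministic norm, Baraud's inequality [2] removes the logarithm that multiplies $D$. Thus (1) charges a price for the randomness of $R_2$, and this price depends on $S$ only through its dimension and diameter. What is the true price for a given set $S$?

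Much is known about the quadratic version of this question, which concerns the self-normalized norm of a vector martingale. The method of mixtures bounds the square of this norm by a log-determinant [3, 4]. In the refinement of Janz [5], the logarithm of the condition number has coefficient $D-1$ and comes with an iterated logarithm. The necessity of a logarithm goes back at least to Lai and Wei [6], and minimax lower bounds are given in [7]. Lattimore [8] showed in continuous time that the bounds of [4] cannot be improved in general. Chen, Qian, Rakhlin and Zhivotovskiy [9] showed that no nontrivial scale-invariant bound exists when $D\geqslant2$. The need for a logarithm in (1) when $S$ is a ball is therefore expected. These works do not, however, provide matching bounds for a general index set.

This note answers the question for every compact $S$, in the class of linear martingale transforms of Gaussian noise with $N_2$ Euclidean. Theorem 1 locates the worst case with leading constant one. Theorem 4 gives a geometric description up to numerical constants. As special cases, the threshold in (1) has the right order on balls, uniformly in $D\geqslant2$, $x\geqslant1$ and $\sigma$ at most the radius. For a fixed set with nonempty interior, $D\geqslant 2$ and $\sigma\to0$, the factor $80\sqrt D$ can be lowered in this class to $\sqrt{(D-1)/2}$ and no further.

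## 2 Main results

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^D$ and $\preceq$ for the semidefinite order. For a unit vector $u$, let $P_u=I-uu^\top$. All lines pass through the origin. The standard Gaussian measure on $\mathbb R$ is $\gamma$, and $g$ is a standard Gaussian vector in $\mathbb R^D$, independent of everything else. The symbol $\asymp$ means equality up to numerical factors.

Let $X_1,X_2,\dots$ be independent standard Gaussian variables, with natural filtration $(\mathcal F_i)$. A *design* is a finite sequence $h_1,\dots,h_n$ in $\mathbb R^D$, where $h_i$ is a Borel function of $X_1,\dots,X_{i-1}$, such that $\sum_{i\leqslant n}h_ih_i^\top\preceq I$ identically. Its length $n$ is deterministic but unrestricted. Set

$$M_i=\sum_{j\leqslant i}h_jX_j,\qquad V_i=\sum_{j\leqslant i}h_jh_j^\top,\qquad Y_t=\langle t,M_n\rangle,\qquad R(t)=\sqrt{t^\top V_nt}.$$

For each $t$, the variable $\mathcal E(t)=\exp(Y_t-R(t)^2/2)$ has mean one, and $R(t)\leqslant|t|$. This is the setting of (1) with $R_2(s,t)=R(s-t)$ and $N_2=|\cdot|$. It is a linear version of [1, Example 7].

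Throughout, $S\subset\mathbb R^D$ is nonempty and compact, $r=\max_{t\in S}|t|$, and

$$Z_\sigma=\sup_{t\in S}\frac{Y_t}{R(t)^2+\sigma^2}.$$

For a bounded set $T$, define

$$\widetilde W(T)=\mathbb E\sup_{t\in T}\frac{\exp(\langle t,g\rangle-|t|^2/2)}{1+|t|}.\tag{2}$$

Without the denominator, this is the Wills functional in the Gaussian form of Vitale [10], which Mourtada [11] studied for nonconvex sets. Given $\sigma>0$ and $a\geqslant4$, let

$$\lambda=\frac{\sqrt{2a}}\sigma,\qquad T_a=\Big\{\theta\lambda t:\ t\in S,\ 1-\frac1a\leqslant\theta\leqslant1\Big\},\qquad H(a)=\log\widetilde W(T_a).$$

**Theorem 1.** *There is a numerical constant $\kappa$ such that the following holds for all $D\geqslant1$, $S$, $\sigma>0$ and $a\geqslant4$.*

*(i) Every design satisfies*
$$\mathbb P\big(\sigma Z_\sigma\geqslant\sqrt{a/2}\big)\leqslant10\,a\,e^{H(a)-a}.$$

*(ii) Some design satisfies*
$$\mathbb P\Big(\sigma Z_\sigma\geqslant\frac{(H(a)\wedge a)-\kappa\log a}{a}\sqrt{a/2}\Big)\geqslant1-e^{-a}.$$

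Two elementary computations help to apply this result. For an interval $A$ of length $l$,

$$\int\sup_{\beta\in A}e^{\beta z-\beta^2/2}\,\gamma(dz)=\frac1{\sqrt{2\pi}}\int e^{-\operatorname{dist}(z,A)^2/2}\,dz=1+\frac l{\sqrt{2\pi}}.\tag{3}$$

Moreover,

$$\frac{\lambda^D\operatorname{vol}(S)}{(2\pi)^{D/2}(1+\lambda r)}\leqslant\widetilde W(T_a)\leqslant\sum_{k\geqslant0:\ 2^k\leqslant1+\lambda r}2^{-k}(1+2^{k+2})^D.\tag{4}$$

For the first inequality, take $t=g$ in (2) when $g\in\lambda S$. For the second, enclose $\{2^k\leqslant1+|t|<2^{k+1}\}$ in a cube and apply (3) to each coordinate.

The two halves of Theorem 1 meet at a solution of a fixed point equation.

**Corollary 2.** *Suppose that $a\geqslant4$ solves $H(a)=a-\log(10a^2)$. Then every design satisfies $\sigma Z_\sigma<\sqrt{a/2}$ with probability at least $1-1/a$, and some design satisfies*

$$\sigma Z_\sigma\geqslant\Big(1-(\kappa+4)\frac{\log a}a\Big)\sqrt{a/2}$$

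*with probability at least $1-e^{-a}$. If there is no solution, the first assertion holds for all $a\geqslant4$.*

*Proof.* Substitute in Theorem 1, using $\log(10a^2)\leqslant4\log a$. The function $H$ is continuous by dominated convergence, and $H(a)\leqslant O(\log a)$ by (4). If there is no solution, it follows that $H(a)<a-\log(10a^2)$ for all $a\geqslant 4$. □

**Corollary 3.** *Let $D\geqslant2$, let $S$ have nonempty interior, and put $\ell=\log(1/\sigma)$. There is a constant $C$, depending on $S$, such that as $\sigma\to0$,*

$$\sup_{\mathrm{designs}}\mathbb P\left(\sigma Z_\sigma\geqslant\Big(1+C\frac{\log\ell}\ell\Big)\sqrt{\frac{(D-1)\ell}2}\right)\to0,$$

$$\sup_{\mathrm{designs}}\mathbb P\left(\sigma Z_\sigma\geqslant\Big(1-C\frac{\log\ell}\ell\Big)\sqrt{\frac{(D-1)\ell}2}\right)\to1.$$

*The same holds, with another $C$, if the constraint $R\leqslant|\cdot|$ is replaced by $R\leqslant N_2$ for any fixed norm $N_2$.*

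*Proof.* By (4), $H(a)=(D-1)(\ell+\frac12\log a)+O(1)$, uniformly for $\sigma\leqslant1$ and $a\geqslant4$. Apply (i) with $a=(D-1)\ell+(D+1)\log\ell$, and (ii) with $a=(D-1)\ell$. For the last assertion, $N_2$ lies between two multiples of $|\cdot|$, and the constraint $R\leqslant c|\cdot|$ for the set $S$ amounts to $R\leqslant|\cdot|$ for the set $cS$. □

The geometric description involves three quantities, defined for $0<\sigma\leqslant r$.

- $L(\sigma)$ is the least number of lines such that every point of $S$ is within distance $\sigma$ of one of them.
- $K(\sigma)$ is the maximum, over unit vectors $u$, of the number of integers $k\geqslant0$ such that $2^k\sigma\leqslant\langle t,u\rangle<2^{k+1}\sigma$ for some $t\in S$. Note that $1\leqslant K(\sigma)\leqslant1+\log_2(r/\sigma)$.
- $\omega(\sigma)=\sup_u\mathbb E\sup\{\langle P_ut,g\rangle:t\in S,\ |P_ut|\leqslant\sigma\}$, where $u$ ranges over the unit vectors for which the set is nonempty.

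**Theorem 4.** *For $0<\sigma\leqslant r$ and $x\geqslant1$, let*

$$\Phi(\sigma,x)=\omega(\sigma)+\sigma\sqrt{x+\log L(\sigma)+\log K(\sigma)}.$$

*(i) Every design satisfies $\mathbb P\big(Z_\sigma\geqslant10\,\sigma^{-2}\Phi(\sigma,x)\big)\leqslant e^{-x}$.*

*(ii) Some design satisfies $\mathbb P\big(Z_\sigma\geqslant c\,\sigma^{-2}\Phi(\sigma,x)\big)\geqslant e^{-x}$, where $c>0$ is a numerical constant.*

The combination of a local width and a global entropy resembles Mourtada's description of the Wills functional [11, Theorem 4.2]. Here, tubes around lines take the place of balls.

**Example 5.** Let $1\leqslant p\leqslant D$, and let $S$ consist of the vectors of norm at most $r$ with at most $p$ nonzero coordinates. For $0<\sigma\leqslant r$ and $x\geqslant1$,

$$\Phi(\sigma,x)\asymp\sigma\sqrt{x+p\log\frac{eD}p+(p-1)\log\frac r\sigma+\log\log\frac{er}\sigma}.\tag{5}$$

Indeed, $K(\sigma)=1+\lfloor\log_2(r/\sigma)\rfloor$. The set $P_uS$ lies in $\binom Dp$ subspaces of dimension at most $p$, and $\omega(\sigma)+\sigma$ is at least the Gaussian width of $\{t\in S:|t|\leqslant\sigma\}$. The usual width estimate for sparse vectors then gives $\omega(\sigma)+\sigma\asymp\sigma\sqrt{p\log(eD/p)}$.

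If $p=1$, then $L(\sigma)\leqslant D$. If $p\geqslant2$, then

$$(r/\sigma)^{p-1}\leqslant L(\sigma)\leqslant\binom Dp(3r/\sigma)^p.$$

The upper bound comes from a $\sigma$-net. For the lower bound, project the lines onto a coordinate subspace $\mathbb R^p$. The distance from a uniform point of its unit sphere to a given line has density proportional to $z^{p-2}(1-z^2)^{-1/2}$. It is therefore at most $\sigma/r$ with probability at most $(\sigma/r)^{p-1}$.

For $p=D\geqslant2$, (5) has the order of the threshold in (1). For $p=1$, the radius contributes only an iterated logarithm.

Inequalities like (1) serve to bound the risk of estimators. The term $\log L(\sigma)$ is an obstruction for every estimator. Consider observations $y_i=\langle h_i,t\rangle+X_i$ with unknown $t\in S$, where $h_i$ is now evaluated at $(y_1,\dots,y_{i-1})$. Denote their law by $\mathbb P_t$.

**Theorem 6.** *Suppose that $0\in S$, $0<\sigma\leqslant r$ and $\sigma^2\leqslant4\log L(\sigma)$. There is a design for which every estimator $\hat t$, which may depend on the design, satisfies*

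$$\sup_{t\in S}\mathbb P_t\big(R(\hat t-t)\geqslant\sigma/6\big)\geqslant\frac12-L(\sigma)^{-1/4}.$$

## 3 Proofs

The upper bounds rest on the classical device of completing a martingale into a Gaussian vector. For the lower bounds, we first spend almost all the available variance except in one direction, while keeping a chosen conditional expectation nearly constant. The last direction is then handled by optional stopping.

Let $\Gamma_i=I-V_i$ and $G=M_n+\Gamma_n^{1/2}g$. For all $t$,

$$e^{\langle t,G\rangle-|t|^2/2}=\mathcal E(t)\exp\big(\langle\Gamma_n^{1/2}t,g\rangle-|\Gamma_n^{1/2}t|^2/2\big).\tag{6}$$

The right side has mean one, so $G$ is standard Gaussian. Also, $M_n=\mathbb E[G\mid\mathcal F_n]$.

We use two standard facts [14]. The Gaussian Poincaré inequality states that $\operatorname{Var}_\gamma\psi\leqslant\int(\psi')^2d\gamma$. Gaussian concentration states that $\mathbb Ee^{\lambda(\psi(g)-\mathbb E\psi(g))}\leqslant e^{\lambda^2\sigma^2/2}$ for $\sigma$-Lipschitz $\psi$ and real $\lambda$.

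**Proposition 7.** *Let $F:\mathbb R^D\to\mathbb R_+$ be continuous, let $m<\mathbb EF(g)<\infty$, and let $\varepsilon>0$. There are a design and $\mathcal F_n$-measurable vectors $u$ and $\xi$, with $|u|=1$, such that*

$$\tfrac12P_u\preceq V_n\preceq I-\xi\xi^\top\qquad\text{and}\qquad\mathbb P\Big(\int F(M_n+z\xi)\,\gamma(dz)\geqslant m\Big)\geqslant1-\varepsilon.$$

**Comments.**

- The construction is a Gaussian, discrete-time version of the needle decomposition of Eldan, Koehler and Zeitouni [12], itself an analogue of the localization method of [13]. The idea of reducing a matrix to rank one while preserving the integral of a test function is theirs.
- The mean of $F$ may be carried by extremely rare values of $g$. The proposition moves it, with high probability, onto a one-dimensional integral. By (3), that integral can exceed the largest $\mathcal E(t)$ only by a factor of the order of a length, which explains the weight in (2).

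*Proof of Proposition 7.* By truncation and mollification, choose a smooth compactly supported $f\leqslant F$ with $\mathbb Ef(g)>m$. Let $\Lambda$ bound the operator norm of its Hessian. For $\Gamma\succeq0$, put $\phi_\Gamma(y)=\mathbb Ef(y+\Gamma^{1/2}g)$. The Hessian of $\phi_\Gamma$ is also bounded by $\Lambda$.

Fix $0<\eta\leqslant1/2$ and $n=\lceil D/\eta^2\rceil$. At step $i$, let $E_i$ be the sum of the eigenspaces of $\Gamma_{i-1}$ with eigenvalue at least $\eta^2$. If $\dim E_i\leqslant1$, set $h_i=0$. Otherwise choose

$$h_i\in E_i,\qquad|h_i|=\eta,\qquad\langle h_i,\nabla\phi_{\Gamma_{i-1}}(M_{i-1})\rangle=0.$$

A Borel choice is obtained by projecting the canonical basis onto the admissible subspace and rescaling the first nonzero vector. Since $h_ih_i^\top\preceq\Gamma_{i-1}$, this defines a design.

Every nonzero step lowers the trace of $\Gamma_i$ by $\eta^2$. Hence $\Gamma_n$ has at most one eigenvalue, counted with multiplicity, that is at least $\eta^2$. Let $u$ be a unit eigenvector for its largest eigenvalue, and let $\xi=\Gamma_n^{1/2}u$. Then

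$$0\preceq\Gamma_n-\xi\xi^\top\preceq\eta^2I,\qquad V_n\succeq(1-\eta^2)P_u,\tag{7}$$

which gives the matrix inequalities.

Let $U_i=\phi_{\Gamma_i}(M_i)$. Given $\mathcal F_{i-1}$, we have $U_i=\psi(X_i)$, where $\psi(z)=\phi_{\Gamma_i}(M_{i-1}+zh_i)$. Because $\Gamma_{i-1}=\Gamma_i+h_ih_i^\top$,

$$\int\psi\,d\gamma=U_{i-1},\qquad\int\psi'\,d\gamma=\langle h_i,\nabla\phi_{\Gamma_{i-1}}(M_{i-1})\rangle=0.$$

Two applications of the Poincaré inequality give

$$\operatorname{Var}_\gamma\psi\leqslant\int(\psi')^2d\gamma\leqslant\int(\psi'')^2d\gamma\leqslant\Lambda^2\eta^4.$$

Thus $(U_i)$ is a martingale with $U_0=\mathbb Ef(g)>m$ and $\operatorname{Var}U_n\leqslant2D\Lambda^2\eta^2$. Finally, (7) and Taylor's formula give

$$\int F(M_n+z\xi)\,\gamma(dz)\geqslant\phi_{\xi\xi^\top}(M_n)\geqslant U_n-\Lambda D\eta^2/2.$$

For $\eta$ small enough, Chebyshev's inequality concludes the proof. □

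*Proof of Theorem 1.* **Upper bound.** Let $F(g)$ be the supremum in (2) for $T=T_a$, and let $U=\mathbb E[F(G)\mid\mathcal F_n]$, so that $\mathbb EU=e^{H(a)}$.

Suppose that $\sigma Z_\sigma\geqslant\sqrt{a/2}$, that is, $Z_\sigma\geqslant\lambda/2$. Then $\log\mathcal E(s)\geqslant a$ for some $s\in\lambda S$. For $1-1/a\leqslant\theta\leqslant1$,

$$\log\mathcal E(\theta s)=\theta\log\mathcal E(s)+\frac{\theta(1-\theta)}2R(s)^2\geqslant a-1+\frac{\theta(1-\theta)}2R(s)^2.$$

Put $\rho=|\Gamma_n^{1/2}s|$. Using all these values of $\theta$ in (6), and then (3), gives

$$(1+|s|)U\geqslant e^{a-1}\Big(1+\frac\rho{a\sqrt{2\pi}}\Big)\geqslant e^{a-1}\frac{1+\rho}{a\sqrt{2\pi}}.$$

Using only $\theta=1-1/a$ gives

$$(1+|s|)U\geqslant e^{a-1}e^{R(s)^2/(4a)}\geqslant e^{a-1}\frac{R(s)}{\sqrt a}.$$

Since $|s|\leqslant\rho+R(s)$, we obtain $U\geqslant e^{a-1}/(a\sqrt{2\pi}+\sqrt a)\geqslant e^a/(10a)$. Markov's inequality proves (i).

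**Lower bound.** We need a quantitative form of the usual argument for the lower half of the law of the iterated logarithm. Its proof follows that of the theorem.

**Lemma 8.** *Let $B$ be a standard Brownian motion, $a\geqslant4$, and $J$ a finite set of nonnegative integers. For $k\in J$, let $s_k\in(4^{-k-1},4^{-k}]$ and $\alpha_k\geqslant1$. For a numerical constant $c_0>0$,*

$$\mathbb P\Big(\exists k\in J:\ B_{s_k}\geqslant\Big(1-\frac2a\Big)\sqrt{2\alpha_ks_k}\Big)\geqslant1-e^{-a^2/2}-\exp\Big(-\frac{c_0}a\sum_{k\in J}e^{-\alpha_k}\Big).$$

Choose $\kappa_0$ such that $(a^{\kappa_0}/2-3)/10\geqslant2a^2/c_0$ for all $a\geqslant4$. Set

$$\kappa=\kappa_0+5,\qquad b=(H(a)\wedge a)-\kappa_0\log a.$$

We may assume $b>5$, since otherwise the zero design proves (ii). It suffices to build a design for which, with probability at least $1-e^{-a}$,

$$\exists t\in T_a:\qquad Y_t\geqslant\Big(1-\frac4a\Big)\frac{R(t)^2}2+b-1.\tag{8}$$

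Indeed, let $\mu=(b-4)/a\in(0,1-4/a]$ and write $t=\theta\lambda t'$ with $t'\in S$. Then (8) implies

$$\theta\lambda Y_{t'}\geqslant\mu\Big(\frac{R(t)^2}2+a\Big)\geqslant\frac{\mu\theta^2\lambda^2}2\big(R(t')^2+\sigma^2\big).$$

Hence $Z_\sigma\geqslant\mu\theta\lambda/2\geqslant\frac{b-5}a\cdot\frac\lambda2$, as required.

*Step 1: reduction to one dimension.* By monotone convergence, choose a finite $T\subset T_a$ with $\widetilde W(T)>e^{H(a)}/2$. Apply Proposition 7 to the supremum in (2), with $m=e^{H(a)}/2$ and $\varepsilon=e^{-2a}$. For the resulting design and $t\in T$, put

$$\alpha_t=b-\log\mathcal E(t),\qquad\beta_t=\langle t,\xi\rangle.$$

We have $|t|^2\geqslant R(t)^2+\beta_t^2$. Therefore, with probability at least $1-e^{-2a}$,

$$\int\max_{t\in T}\frac{e^{-\alpha_t+\beta_tz-\beta_t^2/2}}{1+|\beta_t|}\,\gamma(dz)\geqslant\frac{e^{H(a)-b}}2\geqslant\frac{a^{\kappa_0}}2.\tag{9}$$

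We append $|T|$ further steps. They are all zero if (9) fails. They are also zero if some $\alpha_t<1$, since (8) then holds already. From now on, condition on $\mathcal F_n$, and assume that (9) holds and that all $\alpha_t\geqslant1$.

*Step 2: one point per time scale.* Let $\tau_t=2\alpha_t/\beta_t^2\in(0,\infty]$. We divide $T$ into groups and bound the maximum in (9) by the sum of the maxima over the groups.

The points with $\tau_t>1$ and $\lfloor\alpha_t\rfloor=j$ satisfy $|\beta_t|\leqslant\sqrt{2j+2}$. By (3), they contribute at most $(j+2)e^{-j}$. These contributions sum to less than $3$ over $j\geqslant1$.

Next fix $j\geqslant1$, $k\geqslant0$ and a sign. Consider the points with $\lfloor\alpha_t\rfloor=j$, $\tau_t\in(4^{-k-1},4^{-k}]$ and $\beta_t$ of that sign. They satisfy $|\beta_t|\in[\beta,3\beta]$, where $\beta=2^k\sqrt{2j}$. By (3), they contribute at most

$$e^{-j}\,\frac{1+2\beta/\sqrt{2\pi}}{1+\beta}\leqslant e^{-j}.$$

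For fixed $k$ and sign, the sum over the nonempty groups is at most $5e^{-\alpha}$, where $\alpha$ is the smallest $\alpha_t$ in these groups.

After replacing $\xi$ by $-\xi$ if necessary, we thus obtain points $(t_k)_{k\in J}$ with $\beta_{t_k}>0$ and $s_k:=\tau_{t_k}\in(4^{-k-1},4^{-k}]$, such that

$$\sum_{k\in J}e^{-\alpha_{t_k}}\geqslant\frac{a^{\kappa_0}/2-3}{10}\geqslant\frac{2a^2}{c_0}.$$

All these choices can be made measurably, because $T$ is finite.

*Step 3: optional stopping.* Starting from time $0$, visit the times $s_k$ in increasing order. Use the step $h=\sqrt{s-s'}\,\xi$ to go from time $s'$ to time $s$. At time $s$, the pair $(M,V)$ equals

$$(M_n+B_s\xi,\ V_n+s\xi\xi^\top),$$

where $B$ is conditionally a Brownian motion observed at these times. Since $s\leqslant1$, the constraint $V\preceq I$ is respected. Stop, by making the remaining steps zero, as soon as $B_{s_k}\geqslant(1-2/a)\sqrt{2\alpha_{t_k}s_k}$. By Lemma 8, this happens with conditional probability at least $1-2e^{-2a}$.

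At that time, with $t=t_k$, we have $\beta_t^2s_k=2\alpha_t$, and so

$$\beta_tB_{s_k}\geqslant\Big(2-\frac4a\Big)\alpha_t=\alpha_t+\Big(1-\frac4a\Big)\frac{\beta_t^2s_k}2.$$

Adding the identity $\langle t,M_n\rangle=t^\top V_nt/2+b-\alpha_t$ gives (8) for the extended design. The total probability of failure is at most $3e^{-2a}\leqslant e^{-a}$. □

*Proof of Lemma 8.* Let $q=1+\lceil2\log_2a\rceil$. Some residue class $J'\subset J$ modulo $q$ carries at least a fraction $1/q$ of $\sum_{k\in J} e^{-\alpha_k}$. For $k\in J'$, let $s_k'$ be the time preceding $s_k$ in $\{0\}\cup\{s_j:j\in J'\}$. Then $s_k'\leqslant a^{-4}s_k$. The events

$$A_k=\Big\{B_{s_k}-B_{s_k'}\geqslant(1-1/a)\sqrt{2\alpha_k(s_k-s_k')}\Big\},\qquad k\in J',$$

are independent. The Gaussian tail lower bound and the inequality $e^y\geqslant\sqrt y$ give, for a numerical $c_1>0$,

$$\mathbb P(A_k)\geqslant c_1\alpha_k^{-1/2}e^{-\alpha_k+\alpha_k/a}\geqslant c_1a^{-1/2}e^{-\alpha_k}.$$

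Since $q$ is at most a numerical multiple of $\sqrt a$, the probability that no $A_k$ occurs is at most $\exp(-c_0a^{-1}\sum_{k\in J}e^{-\alpha_k})$.

The events "$A_k$ is the last one in time to occur" are disjoint, and the $k$-th is independent of $B_{s_k'}$. Hence the probability that one of them occurs together with $B_{s_k'}<-a\sqrt{s_k'}$ is at most $e^{-a^2/2}$. Finally, if $A_k$ occurs and $B_{s_k'}\geqslant-a\sqrt{s_k'}$, then

$$\frac{B_{s_k}}{\sqrt{2\alpha_ks_k}}\geqslant\Big(1-\frac1a\Big)(1-a^{-4})-\frac1{\sqrt2\,a}\geqslant1-\frac2a.\qquad\square$$

*Proof of Theorem 4.* We drop the argument $\sigma$ from $L$, $K$ and $\omega$. From here on, $\lambda$ is a free parameter.

**Upper bound.** Let $y=x+\log(5LK)$ and $\lambda=\sqrt y/\sigma$. Fix $L$ lines as in the definition of $L$. For a unit vector $u$ on one of them, the function

$$\psi_u(z)=\sup\{\langle P_ut,z\rangle:t\in S,\ |P_ut|\leqslant\sigma\}$$

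is convex and $\sigma$-Lipschitz, and $\psi_{-u}=\psi_u$. By Jensen's inequality, the exponential moments of positive order of $\psi_u(M_n)$ are at most those of $\psi_u(G)$. Thus, with probability at least $1-e^{-y}$,

$$\psi_u(M_n)\leqslant\omega+\sigma\sqrt{2y}.\tag{10}$$

Let $\beta$ be either $\sigma$ or one of the at most $K$ numbers $2^k\sigma$ counted for $u$ in the definition of $K$. By Markov's inequality for $\mathcal E(\lambda\beta u)$, with probability at least $1-e^{-y}$,

$$\beta Y_u\leqslant\lambda\beta^2R(u)^2/2+\lambda\sigma^2.\tag{11}$$

There are at most $L+2L(K+1)\leqslant5LK$ inequalities (10) and (11). They therefore hold simultaneously with probability at least $1-e^{-x}$.

On this event, write $t\in S$ as $t=bu+P_ut$, with $u$ as above, $b\geqslant0$ and $|P_ut|\leqslant\sigma$. If $b<\sigma$, take $\beta=\sigma$. Otherwise take $\beta=2^k\sigma$ with $\beta\leqslant b<2\beta$. In both cases $b\leqslant2\beta$ and $\beta R(u)\leqslant R(t)+\sigma$. So (11) gives $bY_u\leqslant4\lambda(R(t)^2+\sigma^2)$. Together with (10), this yields

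$$\sigma^2Z_\sigma\leqslant\omega+(4+\sqrt2)\sigma\sqrt y<10\,\Phi(\sigma,x).$$

**Lower bound.** It suffices to treat the largest of $\sigma\sqrt x$, $\omega$, $\sigma\sqrt{\log K}$ and $\sigma\sqrt{\log L}$. Since $x\geqslant1$, the last three need only be treated when they exceed a large numerical multiple of $\sigma$, and probability $1/2$ is then enough.

*The term $\sigma\sqrt x$.* Take $t\in S$ with $|t|=r$ and the single step $h_1=\sigma t/r^2$. Then $\sigma^2Z_\sigma\geqslant\sigma X_1/2$, and $\mathbb P(X_1\geqslant\sqrt x/4)\geqslant e^{-x}$ for $x\geqslant 1$.

*The term $\omega$.* Assume $\omega\geqslant4\sigma$, and choose any unit vector $u$ with $\mathbb E\psi_u(g)\geqslant0.9\,\omega$. Let the design be an orthonormal basis of $u^\perp$, so that $R(t)=|P_ut|$. By Gaussian concentration, $\psi_u(M_n)\geqslant0.9\,\omega-\sqrt2\,\sigma\geqslant\omega/2$ with probability at least $1/2$. On this event, $\sigma^2Z_\sigma\geqslant\omega/4$.

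*The term $\sigma\sqrt{\log K}$.* Choose $u$ and points $t_k\in S$ attaining $K$, and let $s_k=\sigma^2/\langle t_k,u\rangle^2\in(4^{-k-1},4^{-k}]$. Run the stopping procedure of Step 3 above from $(M,V)=(0,0)$, with $\xi=u$, $a=4$ and all $\alpha_k=\frac12\log K$. For $K$ large, Lemma 8 shows that it stops with probability at least $1/2$. At that time $R(t_k)=\sigma$ and $Y_{t_k}\geqslant\frac\sigma2\sqrt{\log K}$, so $\sigma^2Z_\sigma\geqslant\frac\sigma4\sqrt{\log K}$.

*The term $\sigma\sqrt{\log L}$.* We use the following lemma, proved below.

**Lemma 9.** *Let $0<\sigma\leqslant r$ and $0<\lambda\leqslant2\sigma^{-1}\sqrt{\log L}$. There are points $t_1,\dots,t_N\in S$ and a design such that*

$$Q=\frac1N\sum_{j=1}^N\mathcal E(\lambda t_j)\mathbf 1_{R(t_j)\geqslant\sigma/3}\qquad\text{satisfies}\qquad\mathbb E(1-Q)_+\leqslant2L^{-1/4}.$$

Assume $L\geqslant2^{12}$ and take $\lambda=2\sigma^{-1}\sqrt{\log L}$. By Markov's inequality, $Q\geqslant1/2$ with probability at least $1/2$. On this event, some $j$ satisfies $R(t_j)\geqslant\sigma/3$ and

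$$\lambda Y_{t_j}\geqslant\lambda^2R(t_j)^2/2-\log2\geqslant\lambda^2R(t_j)^2/4.$$

Since $R(t_j)^2\geqslant(R(t_j)^2+\sigma^2)/10$, we get $\sigma^2Z_\sigma\geqslant\sigma\sqrt{\log L}/20$. □

*Proof of Lemma 9.* Choose $t_1\in S$ of maximal norm. Given $t_1,\dots,t_j$, choose $t_{j+1}$ of maximal norm among the points of $S$ at distance at least $\sigma$ from all the lines $\mathbb Rt_1,\dots,\mathbb Rt_j$, if there is such a point. By compactness, the procedure ends after a finite number $N$ of steps, and $N\geqslant L$.

Let $i<j$, let $u$ be a unit vector, and let $p$ be the projection of $t_j$ onto $\mathbb Ru$. Since $|p|\leqslant|t_j|\leqslant|t_i|$, the distance from $p$ to $\mathbb Rt_i$ is at most the distance from $t_i$ to $\mathbb Ru$. Hence

$$\sigma\leqslant\operatorname{dist}(t_j,\mathbb Rt_i)\leqslant|P_ut_j|+|P_ut_i|.\tag{12}$$

Apply Proposition 7 with

$$F(z)=\frac1N\sum_je^{\lambda\langle t_j,z\rangle-\lambda^2|t_j|^2/2},\qquad\varepsilon=\tfrac12L^{-1/4},\qquad m=1-\varepsilon.$$

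Let $Q'=N^{-1}\sum_j\mathcal E(\lambda t_j)\mathbf 1_{R(t_j)<\sigma/3}$. Since $V_n+\xi\xi^\top\preceq I$, we have $\int F(M_n+z\xi)\gamma(dz)\leqslant Q+Q'$. Therefore

$$\mathbb E(1-Q-Q')_+\leqslant2\varepsilon=L^{-1/4}.$$

Since $V_n\succeq P_u/2$, the inequality $R(t_j)<\sigma/3$ forces $|P_ut_j|<\sigma/2$. By (12), this happens for at most one $j$. Using $\mathcal E(t)^2=\mathcal E(2t)e^{R(t)^2}$, we obtain

$$\mathbb E[(Q')^2]=\frac1{N^2}\sum_j\mathbb E\big[\mathcal E(\lambda t_j)^2\mathbf 1_{R(t_j)<\sigma/3}\big]\leqslant\frac{e^{\lambda^2\sigma^2/9}}N\leqslant L^{-5/9}.$$

Thus $\mathbb EQ'\leqslant L^{-1/4}$, and the lemma follows. □

*Proof of Theorem 6.* Take the design of Lemma 9 with $\lambda=1$. The density of $\mathbb P_t$ with respect to $\mathbb P_0$ is $\mathcal E(t)$, evaluated at the observations. Let $A=\{R(\hat t)<\sigma/6\}$. On $A\cap\{R(t_j)\geqslant\sigma/3\}$, the triangle inequality gives $R(\hat t-t_j)\geqslant\sigma/6$. Consequently,

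$$\mathbb P_0(A^c)+\frac1N\sum_j\mathbb P_{t_j}\big(R(\hat t-t_j)\geqslant\sigma/6\big)\geqslant\mathbb P_0(A^c)+\mathbb E_0[Q\mathbf 1_A]\geqslant1-2L^{-1/4}.$$

The left side is at most twice the supremum in the statement. □
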